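\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Top}{Top}

\begin{document}
\title{\bf Minority Collapse on Test Data for Deep ReLU Networks under Cross-entropy Loss and Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
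In the unconstrained feature model, the predictions on minority classes merge once the regularization exceeds a sharp threshold found by Hong and Ling. That collapse concerns training data, and it disappears when the regularization is lowered. We show that in ReLU networks trained with weight decay it persists on test data, with a different threshold that tuning cannot move. The results cover all global minimizers at every fixed depth. The data are linearly separable and include Gaussian mixtures with a power-law noise spectrum. Up to polylogarithmic factors, we prove the following. (a) A wide network trained on $N$ samples learns at most $\sqrt N$ classes, for all class sizes and all polynomially scaled sample weights and weight decays. (b) If the class frequencies follow Zipf's law with exponent $\alpha>1$, the best achievable softmax test error at width $w$ is $(\min\{w,N^{1/(1+\alpha)}\}/N)^{1-1/\alpha}$. Wider networks are thus polynomially worse, even when optimally tuned. (c) With $J$ majority and $J$ minority classes, the threshold is $\min\{J,w\}$ samples per minority class. Below it, under strong imbalance, zero training error comes with vanishing top-1 test accuracy on the minority. (d) For balanced data below the threshold, variability collapse fails on the training set: the ratio of within-class to between-class variance is at least a constant times its value for random labels.
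\end{abstract}

\section{Introduction}

Papyan, Han and Donoho~\cite{PHD20} observed that classifiers trained far past zero training error develop a rigid geometry, called neural collapse ($\NC$). Its main features are:
\begin{itemize}
\item $\NC_1$: the last-layer features of each class concentrate at their mean;
\item $\NC_2$: the centered means form a regular simplex;
\item $\NC_3$: the rows of the classifier align with these means.
\end{itemize}
Most of the theory uses the unconstrained feature model (UFM), in which the training features are free variables. With this model, Fang, He, Long and Su~\cite{FHLS21} discovered \emph{minority collapse}: on imbalanced data, the predictions on the small classes become indistinguishable.

Hong and Ling~\cite{HL23} proved that $\NC_1$ holds in the cross-entropy UFM for all class sizes, and located minority collapse exactly when there are two sizes. If each minority class has $n_B$ of the $N$ samples, the threshold is $N\lambda_Z=\sqrt{n_B}$, where $\lambda_Z$ is the regularization parameter. The collapse can therefore be avoided by lowering $\lambda_Z$ or, as they suggest, by choosing a suitable oversampling rate.

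The UFM has no inputs, so it cannot say whether these remedies help on new data. Hong and Ling close by asking for nonlinear models closer to real networks, and for a theory connecting collapse with generalization. We study the following questions for ReLU networks with weight decay on every layer.
\begin{enumerate}[~~~(a)]
\item Can weight decay and oversampling be tuned to avoid minority collapse on test data?
\item If not, what is the best achievable test error for a long-tailed class distribution?
\item What replaces the threshold $N\lambda_Z=\sqrt{n_B}$?
\item Does $\NC_1$ still hold, at least on the training set?
\end{enumerate}

Our answers are as follows, with polylogarithmic factors suppressed. (i) Tuning cannot avoid the collapse. A wide network collapses on all but $\sqrt N$ classes, even when it separates the training set with a margin (Theorem~\ref{thm:collapse}). (ii) We bound the optimally tuned test error from both sides for every class distribution. The bounds match at all widths under Zipf's law (Theorem~\ref{thm:law} and Corollary~\ref{cor:zipf}). (iii) With $J$ majority and $J$ minority classes and width $w$, the threshold is $n_B=\min\{J,w\}$. It involves neither the weight decay nor the imbalance ratio (Theorem~\ref{thm:two}). (iv) With many balanced classes, $\NC_1$ fails at every global minimizer (Theorem~\ref{thm:nc1}).

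All four results come from comparing two costs, measured by the product of the Frobenius norms of the layers. Responding to $m$ orthogonal class means costs about $m$, the nuclear norm of an $m\times m$ identity. Memorizing $N$ samples through their noise costs only about $\sqrt N$, however many classes they belong to, because all classes can share the same neurons. Weight decay selects the cheaper option, and sample weights affect neither cost.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $\sigma(t)=\max\{t,0\}$, applied entrywise. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\eps_i$ denote independent uniform signs.

The depth $L\ge2$ is fixed. There are $N$ samples and $K\ge 2$ classes. A single parameter
\[
D\ge 10\log(NK)
\]
measures the regularity of the data, and it is polylogarithmic in $N$ in our main example. We write $a\lesssim b$ if $a\le D^{c}b$ for a constant $c$ depending only on $L$. In the theorems, $\Lambda=D^{C}$ for a sufficiently large constant $C=C(L)$.

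\subsection{Organization}
Section~\ref{s:prelim} defines the model and reviews earlier work. Section~\ref{s:main} states the results and discusses their limits. Section~\ref{s:proof} contains the proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{ReLU networks with weight decay}
For an input $x$, let $\tilde x=(x,1)$. A network of depth $L$ and width $w$ is
\[
h(x)=\sigma\big(W_{L-1}\cdots\sigma(W_1\tilde x)\big)\in\RR^w,\qquad f(x)=W_Lh(x)\in\RR^K,
\]
where every hidden layer has $w$ units. Narrower networks are included by padding with zeros. We set
\[
p_k(x)=\frac{e^{f_k(x)}}{\sum_je^{f_j(x)}},\qquad M(f)=\prod_{l=1}^L\|W_l\|_F .
\]
The \emph{margin} of $f$ at $(x,y)$ is $f_y(x)-\max_{k\ne y}f_k(x)$. Given samples $(x_i,y_i)_{i\le N}$, with $n_k$ in class $k$, we minimize
\begin{equation}\label{eq:erm}\tag{\bf ERM}
-\frac1N\sum_{i=1}^N\omega_i\log p_{y_i}(x_i)+\frac12\sum_{l=1}^L\lambda_l\|W_l\|_F^2 .
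\end{equation}
The weights $\omega_i\ge0$ describe reweighting, oversampling or undersampling, and the $\lambda_l>0$ are the weight decays. Both may depend on the data. The objective is continuous and coercive, so it has a global minimizer.

\begin{definition}[\bf Training parameters]
Let $\lambda=(\prod_l\lambda_l)^{1/L}$. The parameters are \emph{admissible} if $N^{-1}\sum_i\omega_i\le\lambda e^{D}$. They are \emph{terminal} if, in addition, $\lambda\le N^{-3}$ and all $\omega_i\ge1$.
\end{definition}
With $D\ge\log^2N$, every polynomial scaling of the weights and weight decays is admissible for large $N$. Terminal parameters model the terminal phase of training, with or without oversampling.

Our measure of test performance is the softmax error
\[
\Err(f)=\E\,[1-p_y(x)],
\]
the error rate of a label sampled from the network's output. The test cross-entropy is at least $\Err(f)$, and the top-1 error is at most $2\Err(f)$.

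\subsection{Data}
The class means $\mu_1,\dots,\mu_K$ are orthonormal.

\begin{definition}[\bf Regular data]
A training set is \emph{regular} if
\begin{enumerate}[({R}1)]
\item $\|x_i\|\le2D$ for all $i$;
\item $|\lag\mu_k,x_i\rag-\one\{y_i=k\}|\le1/8$ for all $i$ and $k$;
\item for some matrix $P$ with at most $D$ rows, which are orthonormal, $\|P(x_i-x_j)\|\ge1/D$ for all $i\ne j$.
\end{enumerate}
A noise vector $\xi$ is \emph{regular} if $\|\xi\|\le D$ and $\max_k|\lag\mu_k,\xi\rag|\le1/8$ almost surely, and $\sup_q\PP(\|P\xi-q\|<1/D)\le N^{-3}$ for some such $P$. We let $d$ be the dimension of the linear span of its support.
\end{definition}

In the \emph{mixture model}, $y$ has probabilities $\pi_1\ge\dots\ge\pi_K$ and $x=\mu_y+\xi$, with $\xi$ regular and independent of $y$. By a union bound over pairs, $N$ independent samples are regular with probability at least $1-1/N$. The classification problem is easy: the linear logits $\lag\mu_k,x\rag$ have margin at least $3/4$ almost surely.

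The main example is $\xi\sim\mathcal N(0,\Sigma)$. Suppose that, for a constant $a$,
\[
K\le N^a,\qquad \Tr\Sigma\le\log^aN,\qquad \mu_k^\top\Sigma\mu_k\le\frac1{400\log(NK)},
\]
and that the $r$-th largest eigenvalue $s_r$ of $\Sigma$ is at least $\log^{-a}N$ for $r=\lceil\log N\rceil$. The last condition holds for a power-law spectrum. Let the rows of $P$ be the top $r$ eigenvectors. Then $\PP(\|P\xi-q\|<1/D)\le(D\sqrt{s_r})^{-r}$. Together with Gaussian tail bounds, this shows that $\xi$ is regular with polylogarithmic $D$ after conditioning on an event of probability $1-O(N^{-3})$. The conditioning changes all probabilities and test errors below by $O(N^{-2})$.

\subsection{Neural collapse and generalization}

\paragraph{$\NC$ on imbalanced data:}
Besides~\cite{FHLS21,HL23}, the geometry at vanishing regularization is described in~\cite{TKVB22}, and thresholds for nonnegative features are found in~\cite{DTNH24}. These results concern free training features. Experiments show that collapse on the training set need not carry over to test data~\cite{HBN22}, that the effect of sample weights fades during training~\cite{BL19}, and that weight decay harms rare tokens in language models~\cite{PGB24}.

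\paragraph{$\NC$ beyond the UFM:}
Hong and Ling~\cite{HL24} study two- and three-layer networks on balanced data, including the test error for two classes. They penalize the features and leave weight decay open. Variability collapse has been proved for networks that end in at least two linear layers~\cite{JSWM24,WM25}, and for normalized residual networks as the depth tends to infinity~\cite{SLM25}. In the deep UFM, low-rank solutions can beat the simplex geometry~\cite{SLM24}. Theorem~\ref{thm:nc1} concerns the more basic property $\NC_1$.

\paragraph{Memorization versus learning:}
Comparing the norms of a memorizing and a generalizing solution is an established idea. Sagawa et al.~\cite{SRKL20} use it to show that overparameterized linear classifiers fail on minority groups under spurious correlations. Varma et al.~\cite{VSK23} use it to explain grokking. The closest result for nonlinear networks that we know is by Ardeshir, Hsu and Sanford~\cite{AHS23}: minimum-norm two-layer interpolants need a nearly quadratic number of samples to learn parity. Our lower bounds hold on linearly separable data without spurious correlations, at every fixed depth, and uniformly over weight decay and reweighting.

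Our memorizing network uses random Fourier features~\cite{RR07} written as averages of ReLUs, as in Bresler and Nagaraj~\cite{BN20}. The weight $\sqrt N$ for scalar labels appears in Bubeck et al.~\cite{BELM20}, and the sharing of neurons between outputs is studied in~\cite{SPLN24}. The version needed here has a norm independent of the number of classes and a width governed by the largest class. The benchmark rate for Zipf data is due to Hutter~\cite{H21}.

\section{Main results}\label{s:main}

Throughout this section we assume $N\ge\Lambda$ and $w\ge\Lambda$. The first theorem is deterministic. Define
\begin{equation}\label{def:kappa}
\kappa=\min\Big\{|H|+\Big(\sum_{k\notin H}n_k\Big)^{1/2}:\ H\subseteq[K],\ \ n_k\le w/\Lambda\text{ for all }k\notin H\Big\}.
\end{equation}
Always $1\le\kappa\le2N$. If $w\ge\Lambda\sqrt N$, the choice $H=\{k:n_k>\sqrt N\}$ gives $\kappa\le2\sqrt N$.

\begin{theorem}[\bf Minority collapse on test data]\label{thm:collapse}
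For a regular training set and any admissible parameters, every global minimizer $f$ of~\eqref{eq:erm} satisfies $M(f)\le\Lambda\kappa$ and has the following properties.
\begin{enumerate}[(a)]
\item {\bf (Collapse)} For every $\gamma>0$ there is a set $S$ containing all but at most $\Lambda\kappa/\gamma$ classes such that
\[
|f_j(\mu_k+\xi)-f_j(\xi)|\le\gamma\qquad\text{for all }j,k\in S\text{ and all vectors }\xi .
\]
\item {\bf (Number of learned classes)} For every vector $\xi$,
\[
\sum_{k=1}^Kp_k(\mu_k+\xi)\le\Lambda\kappa .
\]
\item {\bf (No collapse on the training set)} For terminal parameters, $f$ has margin at least $1$ at every training sample.
\end{enumerate}
\end{theorem}

Hong and Ling describe minority collapse through the mean prediction matrix, whose $k$-th column is the average logit vector of class $k$. Part (a) says that on test data, the $S\times S$ block of this matrix has equal columns up to $2\gamma$. Part (c) says that on training data, its diagonal entries dominate their columns by at least $1$. When $K\gg\Lambda\kappa$, we can take $\gamma\to0$ with $S$ containing almost all classes. A small weight decay therefore removes the collapse only from the training set.

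We next translate this into test error and show that the bound is sharp. Let $\tau(t)=\sum_{k>t}\pi_k$ and $\pi_{K+1}=0$, and set
\[
m_*=\min\{m\in[K]:\ N\tau(m)\le m^2,\ \ N\pi_{m+1}\le w/\Lambda\}.
\]

\begin{theorem}[\bf Test error for arbitrary class frequencies]\label{thm:law}
Consider the mixture model.
\begin{enumerate}[(a)]
\item With probability $1-O(1/N)$, simultaneously for all admissible parameters, every global minimizer satisfies $\Err(f)\ge\tau(\Lambda m_*)$.
\item For each $m\in[K]$ there are admissible parameters such that, with probability $1-O(1/N)$, every global minimizer satisfies
\[
\Err(f)\le\Lambda\left(\tau(m)+\frac{\min\{m^2,\ w(m+d)\}}N\right).
\]
The bound with $m^2$ is attained with all $\omega_i=1$.
\end{enumerate}
\end{theorem}

If $w\ge\Lambda N$, the second condition in the definition of $m_*$ is void. Taking $m=m_*$ then places the optimally tuned error between $\tau(\Lambda m_*)$ and $8\Lambda\tau(m_*-1)$, for every class distribution. For Zipf's law we get the exponent at every width.

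\begin{corollary}[\bf Scaling law]\label{cor:zipf}
Fix $\alpha>1$. Let $\pi_k\propto k^{-\alpha}$, $K\ge N$ and $d\le N^{1/(1+\alpha)}$, and let $D$ be polylogarithmic in $N$. For large $N$, with probability $1-O(1/N)$, the infimum of $\Err(f)$ over all admissible parameters and their global minimizers equals
\[
\left(\frac{\min\{w,\ N^{1/(1+\alpha)}\}}{N}\right)^{1-1/\alpha}
\]
up to polylogarithmic factors.
\end{corollary}

At polylogarithmic width the rate is $N^{-(\alpha-1)/\alpha}$. This is the order of the total probability of the classes absent from the training set~\cite{H21}. The error then grows polynomially with the width until it reaches $N^{-(\alpha-1)/(\alpha+1)}$. For $\alpha=2$, narrow networks achieve $N^{-1/2}$, while wide networks cannot beat $N^{-1/3}$.

Now we turn to two class sizes, as in~\cite{FHLS21,HL23}. We use a model in which each minority input is a majority input with a mark added. In this model we can also control the top-1 accuracy.

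\begin{definition}[\bf Two-cluster model]
There is a set $A$ of $J$ majority classes, each with probability $n_A/N$, and a set $B$ of $J$ minority classes, each with probability $n_B/N$. Here $n_A\ge n_B\ge1$ and $N=J(n_A+n_B)$. The inputs are
\[
x=\nu_a+\xi\quad\text{for class }a\in A,\qquad x=\mu_k+\nu_a+\xi\quad\text{for class }k\in B,
\]
where in the second case $a$ is independent and uniform in $A$. The $\mu_k$ are orthonormal. The $\nu_a$ are unit vectors in a subspace of dimension at most $D$ orthogonal to the $\mu_k$, with $|\lag\nu_a,\nu_{a'}\rag|\le1/8$ for $a\ne a'$. The noise is independent, regular, and satisfies $\max_a|\lag\nu_a,\xi\rag|\le1/8$.
\end{definition}
Such vectors $\nu_a$ exist in dimension $O(\log J)$, and the model is again linearly separable with a constant margin. Let $\Err_A$ and $\Err_B$ be the softmax errors conditional on each cluster. Let $\Top_B$ be the top-1 test accuracy on $B$, with ties counted as correct.

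\begin{theorem}[\bf Minority collapse threshold]\label{thm:two}
In the two-cluster model, the following hold for every global minimizer with probability $1-O(1/N)$.
\begin{enumerate}[(a)]
\item If $n_B\le w/\Lambda$, then for all admissible parameters
\[
\Err_B\ge1-\Lambda\sqrt{n_B/J},\qquad \Top_B\le3\Err_A+\Lambda\sqrt{n_B/J}.
\]
\item If $n_B\le w/\Lambda$, then for all terminal parameters the training error is zero and $\Err_A\le\Lambda n_B/n_A$.
\item If $d\le J$, then for all terminal parameters
\[
\max\{\Err_A,\Err_B\}\le\Lambda\min\{J,w\}/n_B .
\]
\end{enumerate}
\end{theorem}

The threshold is thus $n_B=\min\{J,w\}$, up to powers of $D$. Above it, ordinary training learns the minority classes. Below it, no admissible tuning makes $\Err_A$ small without also making $\Top_B$ small. If moreover $n_A/n_B\gg\Lambda$, terminal training fits every sample, while its test accuracy tends to one on the majority and to zero on the minority. This holds at every admissible oversampling rate.

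The last theorem concerns the training features. Let $\bar h_k$ be the mean of $h(x_i)$ over class $k$, let $\bar h$ be the global mean, and put
\[
\Tr\Sigma_W=\frac1N\sum_i\|h(x_i)-\bar h_{y_i}\|^2,\qquad \Tr\Sigma_B=\frac1N\sum_kn_k\|\bar h_k-\bar h\|^2 .
\]
In the UFM, $\Sigma_W=0$ at every global minimizer~\cite{HL23}.

\begin{theorem}[\bf Failure of variability collapse]\label{thm:nc1}
Consider the mixture model with uniform class probabilities, and let $n=N/K$ satisfy $\Lambda\le n\le\min\{K,w\}/\Lambda$. With probability $1-O(1/N)$, for all terminal parameters, every global minimizer has zero training error and
\[
\Tr\Sigma_W\ \ge\ \frac n{16}\Tr\Sigma_B\ >\ 0 .
\]
\end{theorem}

If fixed features are split at random into many groups of size $n$, the ratio of the expected traces is about $n-1$. By this measure, optimal features are no more clustered than features with random labels, up to a constant. The failure is not due to a lack of capacity. When the noise is orthogonal to the means, the architecture contains networks with $\Sigma_W=0$ and zero test top-1 error, such as the one built in Lemma~\ref{lem:read}. The theorem is qualitatively consistent with an observation in~\cite{ZZC26}: in the experiments of~\cite{PHD20}, the variability measure is tiny on MNIST but exceeds one on ImageNet with $600$ images per class.

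The proof of Theorem~\ref{thm:collapse}(a,b) applies more widely. It covers every network whose objective is at most $D$ times the minimum, and every nonnegative loss bounded by the cross-entropy, such as the focal loss. It allows further biases in any layer, including a logit adjustment made after training. If $H=\emptyset$ is allowed in~\eqref{def:kappa}, then (R2) and orthonormality can be dropped, with $\kappa$ replaced by $\sqrt N$ times the operator norm of the matrix of unit-length means.

We close with the limits of the results. They are asymptotic, and we have not optimized the powers of $D$. Condition (R3) requires a few directions of appreciable noise, so the bounds say nothing when bounded noise is spread evenly over very many dimensions. We do not analyze gradient descent, normalization layers, feature penalties, or the limit $\lambda\to0$ at fixed $N$. Finally, the lower bounds in Theorem~\ref{thm:law} and Corollary~\ref{cor:zipf} concern softmax error and cross-entropy. They do not exclude that the correct class wins by a vanishing margin. We prove failure of top-1 accuracy only in the two-cluster model.

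\section{Proof}\label{s:proof}

Every theorem remains true when the constant $C$ in $\Lambda=D^C$ is increased, so we may choose $C$ separately in each proof. The exponents hidden in $\lesssim$ never depend on the $C$ being chosen. The letters $c_1,c_2,\dots$ denote positive absolute constants.

\subsection{Basic facts}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item The penalty in~\eqref{eq:erm} is at least $\frac{L\lambda}2M(f)^{2/L}$. Equality can be achieved without changing the function $f$ or $M(f)$.
\item If $f$ and $g$ have widths $w_1$ and $w_2$, then $f+g$ is a network of width $w_1+w_2$ with $M\le2^{L/2}\max\{M(f),M(g)\}$.
\item Let $U_1$ have $r\lesssim1$ rows and let $U_2$ have $s$ rows. Then $U_3\sigma(U_2U_1\tilde x)$ is a network of depth $L$ and width $\max\{2r,s\}$ with $M\lesssim\|U_1\|_F\|U_2\|_F\|U_3\|_F$. Also, $U_2U_1\tilde x$ is a network of depth $L$ and width $2r$ with $M\lesssim\|U_1\|_F\|U_2\|_F$.
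\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying the layers by positive numbers with product one changes neither $f$ nor $M(f)$. If $M(f)=0$, then $f=0$ and we may set all layers to zero. Part (a) now follows from the inequality of arithmetic and geometric means.

For (b), rescale each network so that its layers have equal norms, and run the two in parallel. Each combined layer has squared norm $M(f)^{2/L}+M(g)^{2/L}$.

For (c) with $L=2$, take $W_1=U_2U_1$. For $L\ge3$, use the layers $\binom{U_1}{-U_1}$, then $L-3$ copies of $I_{2r}$, then $(U_2,-U_2)$, and finally $U_3$. This works because $t=\sigma(t)-\sigma(-t)$. The same identity reduces the linear map to the first case.
\end{proof}

\begin{lemma}[\bf The cost of learning]\label{lem:count}
Suppose that the nonzero vectors among $\mu_1,\dots,\mu_K$ are orthonormal. For every network $f$ and $\gamma>0$, there is a set $S$ with $|[K]\setminus S|\le2M(f)/\gamma$ such that
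\[
|f_j(\mu_k+\xi)-f_j(\xi)|\le\gamma\qquad\text{for all }j,k\in S\text{ and all }\xi .
\]
Moreover, $\sum_kp_k(\mu_k+\xi)\le2M(f)+e^2$ for all $\xi$.
\end{lemma}
\begin{proof}
We may assume $M=M(f)>0$. Let $a_j$ be the norm of the $j$-th row of $W_L/\|W_L\|_F$, and let $b_k=\|W_1(\mu_k,0)\|/\|W_1\|_F$. Then $\sum_ja_j^2=1$, and $\sum_kb_k^2\le1$ by Bessel's inequality. Since $\sigma$ is 1-Lipschitz,
\begin{equation}\label{eq:lip}
|f_j(\mu_k+\xi)-f_j(\xi)|\le Ma_jb_k .
\end{equation}
The set $S=\{k:\max\{a_k^2,b_k^2\}\le\gamma/M\}$ has the required properties. With $\gamma=1$, every $k\in S$ satisfies
\[
p_k(\mu_k+\xi)\le\frac{e^{f_k(\mu_k+\xi)}}{\sum_{j\in S}e^{f_j(\mu_k+\xi)}}\le e^2\frac{e^{f_k(\xi)}}{\sum_{j\in S}e^{f_j(\xi)}} .
\]
These terms sum to at most $e^2$, and each remaining term is at most one.
\end{proof}

\begin{lemma}[\bf Comparison]\label{lem:compare}
Let the parameters be admissible and $M_0\ge1$. Suppose that a network $g$ of width at most $w$ has $M(g)\le M_0$ and margin at least $1/4$ at every sample with $\omega_i>0$. Then every global minimizer $f$ satisfies
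\[
M(f)\lesssim M_0,\qquad -\frac1N\sum_i\omega_i\log p_{y_i}(x_i)\lesssim\lambda M_0 .
\]
If the parameters are terminal, $M_0\lesssim N$ and $N\ge\Lambda$, then each sample has loss $\lesssim1/N$ and margin at least $1$.
\end{lemma}
\begin{proof}
The weighted loss of $8Dg$ is at most $\lambda e^D\cdot Ke^{-2D}\le\lambda$. By Lemma~\ref{lem:basic}(a), the minimum of~\eqref{eq:erm} is at most
\[
\lambda+\tfrac{L\lambda}2(8DM_0)^{2/L}\le L\lambda(8DM_0)^{2/L}.
\]
This bounds the loss of $f$, and the same lemma gives $M(f)\le2^{L/2}\cdot8DM_0$. For terminal parameters, each individual loss is $\lesssim N\lambda M_0\lesssim1/N$. When $N\ge\Lambda$, this is at most $\log(1+e^{-1})$, which forces margin at least $1$.
\end{proof}

\subsection{Two ways to fit the data}
We say that a network $g$ \emph{fits} a set $T\subseteq[K]$ if $g_k\equiv0$ for $k\notin T$ and
\[
|g_k(x_i)-\one\{y_i=k\}|\le1/4\qquad\text{for all }k\in T,\ i\le N .
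\]

\begin{lemma}[\bf Using the means]\label{lem:read}
Assume (R1), and (R2) for $k\in H$. Then $H$ is fitted by a network of width $\lesssim1$ with $M\lesssim|H|$.
\end{lemma}
\begin{proof}
Let $U$ have rows $\mu_k^\top$, $k\in H$. Let $R$ be an $r\times|H|$ matrix of independent uniform signs divided by $\sqrt r$, where $r=\lceil512D^3\rceil$. Define $g(x)=R^\top RUx$ on the coordinates in $H$.

Fix $i$ and $k$, and put $z=Ux_i$. Given the $k$-th column of $R$, the difference $g_k(x_i)-z_k=\sum_{j\ne k}\sum_tR_{tk}R_{tj}z_j$ is a Rademacher sum with variance at most $4D^2/r$. By Hoeffding's inequality, it exceeds $1/8$ in absolute value with probability at most $2e^{-D}$. Since $2NKe^{-D}<1$, some $R$ works for all $i$ and $k$, and then $g$ fits $H$ by (R2). Finally $\|RU\|_F=\|R\|_F=\sqrt{|H|}$, so Lemma~\ref{lem:basic}(c) applies.
\end{proof}

\begin{lemma}[\bf Memorizing with shared neurons]\label{lem:mem}
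Assume (R1) and (R3). Let $n\ge1$ and suppose $n_k\le n$ for all $k\in T$. Then $T$ is fitted by a network of width $\lesssim n$ with $M\lesssim(\sum_{k\in T}n_k)^{1/2}$.
\end{lemma}
\begin{proof}
{\bf A nearly diagonal kernel.} Put $q_i=Px_i$ and draw $v\sim\mathcal N(0,D^3I)$ in the same space. For $i\ne j$,
\[
\E\cos\lag v,q_i-q_j\rag=\exp\big(-D^3\|q_i-q_j\|^2/2\big)\le e^{-D/2}.
\]
The dimension is at most $D$, so Gaussian concentration gives $\PP(\|v\|>2D^2)\le e^{-D/2}$. Replace $v$ by zero on that event. For the modified $v$, the matrix $G_{ij}=\E\cos\lag v,q_i-q_j\rag$ satisfies
\begin{equation}\label{eq:G}
G_{ii}=1,\qquad |G_{ij}|\le3e^{-D/2}\le\frac1{8N}\quad(i\ne j).
\end{equation}
Also $|\lag v,q_i\rag|\le\rho:=4D^3$ for all $i$.

{\bf One random neuron for all classes.} Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\phi(t)=\chi(t+\rho)e^{\mathrm it}$, so that $|\phi''|\le c_1$. Taylor's formula at $-2\rho$ gives
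\[
e^{\mathrm it}=\int_{-2\rho}^{2\rho}\phi''(\beta)\,\sigma(t-\beta)\,d\beta\qquad(|t|\le\rho).
\]
Let $\beta$ be uniform on $[-2\rho,2\rho]$ and independent of $v$. For $k\in T$, define the output weight
\[
a_k(v,\beta)=4\rho\,\mathrm{Re}\Big[\phi''(\beta)\sum_{j:\,y_j=k}e^{-\mathrm i\lag v,q_j\rag}\Big].
\]
Integrating first over $\beta$ and then over $v$, we obtain
\begin{equation}\label{eq:mean}
\E\big[a_k\,\sigma(\lag v,q_i\rag-\beta)\big]=\sum_{j:\,y_j=k}G_{ij}.
\end{equation}
By~\eqref{eq:G}, this is within $1/8$ of $\one\{y_i=k\}$. Moreover,
\begin{equation}\label{eq:mom}
|a_k|\le4c_1\rho n_k,\qquad \E a_k^2\le(4c_1\rho)^2\sum_{j,j':\,y_j=y_{j'}=k}G_{jj'}\le c_2\rho^2n_k .
\end{equation}
The second moment is linear in $n_k$, which gives both the norm and the width that we need.

{\bf Sampling.} Take $s$ independent copies $(v_t,\beta_t)$ and set
\[
g_k(x)=\frac1s\sum_{t=1}^sa_k(v_t,\beta_t)\,\sigma(\lag v_t,Px\rag-\beta_t),\qquad k\in T .
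\]
At a training point, each ReLU is at most $3\rho$. By~\eqref{eq:mom} and Bernstein's inequality, $g_k(x_i)$ differs from~\eqref{eq:mean} by more than $1/8$ with probability at most $2\exp(-c_3s/(\rho^4n))$. Take $s=\lceil\rho^4nD/c_3\rceil\lesssim n$. Then $g$ fails to fit $T$ with probability at most $2NKe^{-D}<1/2$.

Write $g=U_3\sigma(U_2U_1\tilde x)$, where $U_1\tilde x=(Px,1)$ and $U_2$ has rows $(v_t^\top,-\beta_t)$. Then $\|U_1\|_F^2\le D+1$ and $\|U_2\|_F^2\le5\rho^2s$. By~\eqref{eq:mom} and Markov's inequality,
\[
\|U_3\|_F^2\le\frac{2c_2\rho^2}s\sum_{k\in T}n_k
\]
with probability at least $1/2$. Hence some outcome satisfies this bound and fits $T$. The factor $s$ cancels in $\|U_2\|_F\|U_3\|_F$, and Lemma~\ref{lem:basic}(c) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
Let $H$ attain the minimum in~\eqref{def:kappa}. Fit $H$ by Lemma~\ref{lem:read}, and fit its complement by Lemma~\ref{lem:mem} with $n=w/\Lambda\ge1$. The sum of the two networks has margin at least $1/2$ at every sample. By Lemma~\ref{lem:basic}(b), it has $M\lesssim\kappa$ and width $\lesssim w/\Lambda$, which is at most $w$ for large $C$. Lemma~\ref{lem:compare} gives $M(f)\lesssim\kappa$ and part (c). Parts (a) and (b) follow from Lemma~\ref{lem:count}. \qed

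\medskip
From now on, $\Lambda_1$ denotes the value of $\Lambda$ fixed in this proof.

\subsection{Complexity and generalization}
This subsection adapts standard tools: layerwise peeling~\cite{NTS15}, and fast rates obtained from sup-norm covers~\cite{SST10}. We use two published results.
\begin{itemize}
\item \emph{Contraction}~\cite[Theorem 4.12]{LT91}. If the functions $\psi_i$ are $b$-Lipschitz with $\psi_i(0)=0$, then $\E\sup_{t}|\sum_i\eps_i\psi_i(t_i)|\le2b\,\E\sup_{t}|\sum_i\eps_it_i|$, where $t$ ranges over any bounded set.
\item \emph{Covering} (a consequence of~\cite[Theorem 12.8]{AB99}). Suppose that a class of functions into $[-b,b]$, $b\ge1$, has fat-shattering dimension $\varphi$ at scale $1/8$. On any $n$ points, it has a sup-norm $1/2$-net whose cardinality has logarithm at most $c_4(1+\varphi)\log^2(2nb)$.
\end{itemize}
Here $n$ points are shattered at scale $\gamma$ if there are levels $t_i$ such that each sign pattern $\eps$ is realized as $\eps_i(F(z_i)-t_i)\ge\gamma$ by some $F$ in the class. In that case $\E\sup_F\sum_i\eps_iF(z_i)\ge\gamma n$.

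Let $\mathcal G_l$ be the class of scalar functions $\sigma(W_l\cdots\sigma(W_1\tilde x))$, of any width, with $\prod_{t\le l}\|W_t\|_F\le1$. Write $\mathcal G=\mathcal G_{L-1}$. These functions take values in $[0,3D]$ when $\|x\|\le2D$. By normalizing the rows of $W_l$, we can write the units of the $l$-th hidden layer of any network as
\begin{equation}\label{eq:units}
\theta_jg_j(x),\qquad g_j\in\mathcal G_l,\qquad\sum_j\theta_j^2=\prod_{t\le l}\|W_t\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:rad}
For any points $x_1,\dots,x_n$ of norm at most $2D$ and any $k_1,\dots,k_n\in[K]$,
\[
\E\sup_{g\in\mathcal G}\Big|\sum_i\eps_ig(x_i)\Big|\lesssim\sqrt n,\qquad \E\sup_{M(f)\le M}\Big|\sum_i\eps_if_{k_i}(x_i)\Big|\lesssim M\sqrt n .
\]
\end{lemma}
\begin{proof}
For linear functions of $\tilde x$ with norm at most one, the expected supremum is at most $3D\sqrt n$. By~\eqref{eq:units} and Cauchy--Schwarz, each member of $\mathcal G_{l+1}$ is $\sigma$ applied to a member of the absolutely convex hull of $\mathcal G_l$. Taking this hull does not change the supremum, and applying $\sigma$ costs a factor $2$ by contraction. This proves the first bound.

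In the same way, $(x,k)\mapsto f_k(x)/M$ lies in the absolutely convex hull of the functions $a_kg(x)$, where $a\in\RR^K$, $\|a\|\le1$ and $g\in\mathcal G$. We have $\E\sup_a|\sum_i\eps_ia_{k_i}|\le\sqrt n$. Now write $4a_kg=(a_k+g)^2-(a_k-g)^2$ and apply contraction to the square, which is $8D$-Lipschitz on $[-4D,4D]$.
\end{proof}

\begin{lemma}[\bf Generalization]\label{lem:gen}
Let the samples be i.i.d.\ with $\|x\|\le2D$, and let $\widehat\Err$ be the empirical softmax error. Fix $1\le M\lesssim NK$. Each of the following holds with probability at least $1-1/N$.
\begin{enumerate}[(a)]
\item Every network with $M(f)\le M$ satisfies $\Err(f)\lesssim\widehat\Err(f)+M^2/N$.
\item Fix a subspace of dimension $q$ and $m\in[K]$. Consider networks of width $w$ with $M(f)\le M$, such that the rows of $W_1$ lie in the subspace and the rows of $W_L$ with index above $m$ are equal. They all satisfy $\Err(f)\lesssim\widehat\Err(f)+w(q+w+m)/N$.
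\end{enumerate}
\end{lemma}
\begin{proof}
We first find $\mathcal E$ such that, on any $2N$ inputs, the logits of the class have a sup-norm $1/2$-net of size $e^{\mathcal E}$.

In case (a), view the networks as functions of $(x,k)$, bounded by $3DM$. If $n$ pairs are shattered at scale $1/8$, Lemma~\ref{lem:rad} gives $n\lesssim M\sqrt n$, so $n\lesssim M^2$. The covering bound on $2NK$ pairs yields $\mathcal E\lesssim M^2$.

In case (b), rescale so that every layer has norm at most $M$. Changing one layer by $\eta$ in Frobenius norm then changes each logit by at most $3DM^{L-1}\eta$. There are at most $w(q+Lw+m+1)$ parameters, so a volumetric net gives $\mathcal E\lesssim w(q+w+m)$.

Let $t=48(\mathcal E+\log2N)/N$, and suppose that some $f$ in the class has $\Err(f)>100\,\widehat\Err(f)+t$. Draw a second independent sample. Since $N\Err(f)\ge8$, Chebyshev's inequality shows that the empirical error of $f$ on it is at least $\Err(f)/2$ with probability at least $1/2$.

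We have $1-p_y=u/(1+u)$ with $u=\sum_{k\ne y}e^{f_k-f_y}$. Moving all logits by at most $1/2$ therefore changes $1-p_y$ by a factor in $[e^{-1},e]$. Consequently, some element of the net on the pooled inputs has errors $z_i,z_i'\in[0,1]$ on the two samples with
\[
\sum_iz_i'>3\sum_iz_i+Nt/6 .
\]
With $s=\sum_i(z_i+z_i')$, this implies $s>Nt/6$ and $\sum_i(z_i'-z_i)>s/2$.

Now exchange the $i$-th points of the two samples independently with probability $1/2$. This preserves their joint law, the net and $s$. Since $\sum_i(z_i'-z_i)^2\le s$, Hoeffding's inequality bounds the probability of the last event by $e^{-s/8}\le e^{-Nt/48}$ for each net element. The original event thus has probability at most $2e^{\mathcal E-Nt/48}=1/N$.
\end{proof}

We also use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\PP(X\ge2\E X+D)\le e^{(e-1)\E X-2\E X-D}\le e^{-D}
\end{equation}
for binomial variables $X$.

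\subsection{Proof of Theorem~\ref{thm:law} and Corollary~\ref{cor:zipf}}
By~\eqref{eq:chernoff}, with probability $1-O(1/N)$ the training set is regular and
\[
n_k\le2N\pi_k+D,\qquad\sum_{k>m}n_k\le2N\tau(m)+D\qquad\text{for all }k,m .
\]
We work on this event.

\paragraph{Theorem~\ref{thm:law}(a)}
For $k>m_*$ we have $n_k\le(2+D)w/\Lambda\le w/\Lambda_1$ if $C$ is large. Apply Theorem~\ref{thm:collapse} with $\Lambda_1$. The set $H=[m_*]$ gives $\kappa\le m_*+(2m_*^2+D)^{1/2}\lesssim m_*$. Hence the numbers $s_k=\E p_k(\mu_k+\xi)\in[0,1]$ have sum at most $\lfloor\Lambda m_*\rfloor$. Since the $\pi_k$ are nonincreasing,
\[
1-\Err(f)=\sum_k\pi_ks_k\le\sum_{k\le\Lambda m_*}\pi_k .
\]

\paragraph{Theorem~\ref{thm:law}(b)}
Let $g$ fit $[m]$ as in Lemma~\ref{lem:read}, and put $\delta=\tau(m)+m^2/N$.

First take $\omega_i=1$ and $\lambda_l=\delta m^{-2/L}$. These parameters are admissible because $\lambda\ge1/N$. The network $2Dg$ has loss at most $Ke^{-D}\le1/N$ at samples with $y_i\le m$, and at most $\log K+D/2\le D$ at the others. By Lemma~\ref{lem:basic}(a), the minimum of~\eqref{eq:erm} is $\lesssim\delta+\lambda m^{2/L}=2\delta$. Every minimizer therefore has $M(f)\lesssim m$. It also has $\widehat\Err(f)\lesssim\delta$, because $1-p\le-\log p$. Lemma~\ref{lem:gen}(a) gives $\Err(f)\lesssim\delta$.

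It remains to treat the case $w(m+d)<m^2$, in which $w<m$. Take $\omega_i=\one\{y_i\le m\}$ and $\lambda_l=1/(NK)$. Lemma~\ref{lem:compare} gives $M(f)\lesssim m$ and $\widehat\Err(f)\lesssim\tau(m)+1/N$.

All $\tilde x_i$ with positive weight lie in a fixed subspace of dimension at most $m+d+1$. The rows of $W_1$ lie in it too, since otherwise projecting them would lower the penalty without changing the loss. With the other layers fixed, the objective is strictly convex in $W_L$ and invariant under permutations of the rows with index above $m$. Those rows are therefore equal. Lemma~\ref{lem:gen}(b) gives $\Err(f)\lesssim\tau(m)+w(m+d)/N$. \qed

\paragraph{Corollary~\ref{cor:zipf}}
Here constants may depend on $\alpha$. Let $n_*=\min\{w,N^{1/(1+\alpha)}\}$ and $m_0=\lceil(N/n_*)^{1/\alpha}\rceil$, so that $m_0\ge N^{1/(1+\alpha)}\ge d$. We have $\pi_k\le k^{-\alpha}$ and $\tau(m)\asymp m^{1-\alpha}$ for $1\le m\le K/2$. Thus $m_*=O(\Lambda m_0)$, and $\Lambda m_*\le K/2$ for large $N$. Theorem~\ref{thm:law}(a) gives the lower bound $m_0^{1-\alpha}$ up to a polylogarithmic factor. For the upper bound, use part (b) with $m=m_0$ and note that
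\[
\frac{\min\{m_0^2,\,2wm_0\}}N=O\Big(\frac{m_0n_*}N\Big)=O(m_0^{1-\alpha}).
\]
Finally $m_0^{1-\alpha}\asymp(n_*/N)^{1-1/\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
Condition (R1) holds, and so does (R2) for $k\in B$. With probability $1-O(1/N)$, condition (R3) holds and $n_k\le2n_B+D\lesssim n_B$ for all $k\in B$.

Define $u_a(x)=\lag\nu_a,x\rag$ for $a\in A$, and $u_k=0$ for $k\in B$. This linear map factors through a subspace of dimension at most $D$. By Lemma~\ref{lem:basic}(c), it is a network of width $\lesssim1$ with $M\lesssim\sqrt J$.

If $g$ fits $B$, then $u+2g$ has margin at least $3/8$ at every sample. Indeed, at a majority sample the correct logit is at least $7/8$ and the others are at most $1/2$. At a minority sample the correct logit is at least $3/2$ and the others are at most $9/8$.

\paragraph{Theorem~\ref{thm:two}(a)}
Take $g$ from Lemma~\ref{lem:mem}. The width of $u+2g$ is $\lesssim n_B$, hence at most $w$ for large $C$. Lemma~\ref{lem:compare} gives
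\begin{equation}\label{eq:Mtwo}
M(f)\lesssim\sqrt{Jn_B}.
\end{equation}
A minority test input is $\mu_k+x'$, where $k$ is uniform in $B$ and $x'=\nu_a+\xi$ is an independent majority test input. Apply Lemma~\ref{lem:count} with $\mu_a=0$ for $a\in A$. Its second assertion gives $1-\Err_B\le(2M(f)+e^2)/J$.

Next let $S$ be the set from that lemma for $\gamma=1/4$. The probability that $k\notin S$ or $a\notin S$ is at most $8M(f)/J$. By Markov's inequality, $\PP(p_a(x')<2/3)\le3\Err_A$. Outside these two events,
\[
f_a(\mu_k+x')-f_k(\mu_k+x')\ge f_a(x')-f_k(x')-\tfrac12\ge\log2-\tfrac12>0,
\]
so the input is misclassified. Thus $\Top_B\le3\Err_A+8M(f)/J$, and~\eqref{eq:Mtwo} gives both claims.

\paragraph{Theorem~\ref{thm:two}(b)}
Lemma~\ref{lem:compare} gives zero training error and $\widehat\Err(f)\lesssim1/N$. By~\eqref{eq:Mtwo} and Lemma~\ref{lem:gen}(a), $\Err(f)\lesssim Jn_B/N$. The claim follows from
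\begin{equation}\label{eq:split}
\Err(f)=\frac{Jn_A}N\Err_A+\frac{Jn_B}N\Err_B .
\end{equation}

\paragraph{Theorem~\ref{thm:two}(c)}
Take $g$ from Lemma~\ref{lem:read} instead. Lemma~\ref{lem:compare} gives $M(f)\lesssim J$ and $\widehat\Err(f)\lesssim1/N$. As before, the rows of $W_1$ lie in a fixed subspace, now of dimension at most $J+D+d+1\lesssim J$. Use Lemma~\ref{lem:gen}(a) if $w\ge J$, and Lemma~\ref{lem:gen}(b) with $m=2J$ if $w<J$. We get $\Err(f)\lesssim J\min\{J,w\}/N$, and~\eqref{eq:split} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:nc1}}
Since $n\ge\Lambda$, Chernoff bounds give $n/2\le n_k\le2n$ for all $k$ with probability $1-O(1/N)$. We condition on such labels. For $g\in\mathcal G$, let $V_W(g)$ and $V_B(g)$ be the scalar versions of $\Tr\Sigma_W$ and $\Tr\Sigma_B$. The plan is to show that no single neuron has much more between-class variance than chance provides, although fitting the data requires a substantial total.

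\paragraph{Step 1: a bound for every neuron.}
Put $m_k=\E g(\mu_k+\xi)$, $u_i=g(x_i)-m_{y_i}$ and $s_k=\sum_{i:\,y_i=k}u_i$. The $u_i$ are independent and centered, with $|u_i|\le3D$. Define
\[
Q(g)=\sum_k\frac{s_k^2}{n_k},\qquad Z(g)=Q(g)-\sum_i\frac{u_i^2}{n_{y_i}}=\sum_k\frac1{n_k}\sum_{\substack{i\ne j\\y_i=y_j=k}}u_iu_j .
\]
Then $\E Z(g)=0$. For any fixed signs $\eta_i$, symmetrization and Lemma~\ref{lem:rad} give
\begin{equation}\label{eq:signs}
\E\sup_{g\in\mathcal G}\Big|\sum_i\eta_iu_i\Big|\le2\,\E\sup_{g\in\mathcal G}\Big|\sum_i\eps_ig(x_i)\Big|\lesssim\sqrt N .
\end{equation}
The map $t\mapsto t^2/n_k$ is $6D$-Lipschitz for $|t|\le3Dn_k$. Symmetrizing over the independent classes and contracting, we obtain
\[
\E\sup_g|Q(g)-\E Q(g)|\le24D\,\E\sup_g\Big|\sum_k\eps_ks_k\Big|\lesssim\sqrt N,
\]
where the last step is~\eqref{eq:signs} with $\eta_i=\eps_{y_i}$. Symmetrizing over samples gives the same bound for $\sum_iu_i^2/n_{y_i}$. Hence $\E\sup_g|Z(g)|\lesssim\sqrt N$.

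Changing one noise vector changes $Z(g)$ by at most $18D^2$. By McDiarmid's inequality, $\sup_g|Z(g)|\lesssim\sqrt N$ with probability at least $1-1/N$. We assume this from now on.

Since $\sum_iu_i^2=NV_W(g)+Q(g)$ and $n_k\ge n/2$, we have $Q\le Z+\frac2n(NV_W+Q)$. As $n\ge4$, it follows that $Q\le2|Z|+4NV_W/n$. Let $m_0=\E g(\xi)$. The argument for~\eqref{eq:lip} gives $\sum_k(m_k-m_0)^2\le1$. The empirical mean of class $k$ is $m_k+s_k/n_k$, so
\[
V_B(g)\le\frac1N\sum_kn_k\Big(\frac{s_k}{n_k}+m_k-m_0\Big)^2\le\frac{2Q}N+\frac4K\le\frac8nV_W(g)+\frac{4|Z|}N+\frac4K .
\]
Because $K\ge\sqrt N$, there is a constant $c=c(L)$ such that
\[
V_B(g)\le\frac8nV_W(g)+\frac{D^c}{\sqrt N}\qquad\text{for all }g\in\mathcal G .
\]
Write $M'=\prod_{l<L}\|W_l\|_F$. Summing over the last hidden layer by~\eqref{eq:units}, we find that every network satisfies
\begin{equation}\label{eq:upperB}
\Tr\Sigma_B\le\frac8n\Tr\Sigma_W+\frac{D^cM'^2}{\sqrt N}.
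\end{equation}

\paragraph{Step 2: the between-class variance of a minimizer.}
With probability $1-O(1/N)$ the training set is regular. For large $C$ we have $2n\le w/\Lambda_1$, so $H=\emptyset$ is allowed in Theorem~\ref{thm:collapse}. Every minimizer therefore has $M(f)\lesssim\sqrt N$ and margin at least $1$ at all samples. In particular $M'>0$.

Let $v_k$ be the $k$-th row of $W_L$. Averaging the margin inequalities with weights $n_k/N\le1/2$ gives
\[
\frac N2\le\sum_i\sum_k\frac{n_k}N\big(f_{y_i}(x_i)-f_k(x_i)\big)=\sum_kn_k\lag v_k,\bar h_k-\bar h\rag\le\sqrt{2n}\,\|W_L\|_F\sqrt{N\Tr\Sigma_B}.
\]
Since $\|W_L\|_F=M(f)/M'$, we conclude that $\Tr\Sigma_B>0$ and
\[
M'^2\le\frac{8nM(f)^2}N\Tr\Sigma_B\lesssim n\Tr\Sigma_B .
\]
The last term of~\eqref{eq:upperB} is thus $\lesssim\sqrt{n/K}\,\Tr\Sigma_B$. Because $n/K\le1/\Lambda$, it is at most $\frac12\Tr\Sigma_B$ for large $C$. Then~\eqref{eq:upperB} gives $\Tr\Sigma_B\le\frac{16}n\Tr\Sigma_W$. \qed

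\end{document}
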